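# Coarsest Logarithmic Quantizers for Linear Systems with Small Multiplicative Actuator Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how coarse a fixed logarithmic input quantizer can be when the controller exploits the quantizer itself, rather than a cone that contains it. Consider a linear plant with $m$ inputs and Mahler measure $M>1$, whose quantized inputs suffer independent Gaussian multiplicative noise of small relative size $\sigma$. Let $\gamma^*(\sigma)$ be the supremum of the ratios between adjacent levels for which some controller keeps a risk-aware quadratic cost bounded. We prove that $\gamma^*\le e^{C/\sigma^2}$, and that $\gamma^*\le C\sigma^{-1/j}$ whenever $M^{1/m}>2j+1$ for an integer $j\ge1$. Conversely, $\gamma^*\ge\sigma^{-c}$ if the plant is stabilizable, has no eigenvalue on the unit circle, and has semisimple unstable eigenvalues. For such plants with $M>3^m$, the least quantization density therefore has order $1/\log(1/\sigma)$. The exponents in the upper bounds are sharp: for each value of $M^{1/m}$ other than an odd integer, they are attained by suitable plants with sufficiently many inputs.

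## 1 Introduction

A logarithmic quantizer has output levels in geometric progression, with a ratio $\gamma>1$ and density $1/\log\gamma$. Its graph lies in a cone, so the usual way to control a quantized system is to design for every nonlinearity in that cone.

For quadratic stabilization with one input, this loses nothing. Elia and Mitter [5] showed that the critical ratio is $(M+1)/(M-1)$, where the Mahler measure $M$ is the product of the moduli of the unstable eigenvalues. Fu and Xie [7] derived the same ratio from the cone. There are extensions to packet loss [15], uncertain parameters [8], and multiplicative noise [16]. These works use quadratic Lyapunov functions or sector bounds on the quantization error.

Patel and Chapman [12] recently developed a risk-aware, Riccati-like controller for cone-bounded and more general systems with multiplicative noise. In their example, Gaussian noise multiplies the output of a logarithmic quantizer, and the cost is plotted as $\gamma$ grows. Their controller knows only the cone, whereas the optimal control problem they pose concerns the actual nonlinearity. This suggests a question: *how large can $\gamma$ be before every controller fails, and how does the answer depend on the noise?*

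Data-rate theorems [9,11] do not answer this, because they restrict the number of symbols and let the controller rescale the input values. Here the values are fixed and infinite in number. Control capacity [13] measures what multiplicative actuator noise takes from an unquantized input. Its picture of noise erasing the low-order digits of an input is useful here. So is the link between quantized reachability and digit expansions [1], including expansions in two bases [4]. We are not aware of a published estimate, over all controllers, of the largest ratio as a function of the noise level.

**Contribution.** For plants with $M>1$ and small Gaussian actuator noise, we prove the following.

(a) *Limits for every controller.* The ratio is at most $e^{C/\sigma^2}$. If $M>(2j+1)^m$ with $j\ge1$, it is at most $C\sigma^{-1/j}$ (Theorem 4).

(b) *A power law.* Suppose the plant is stabilizable, has no eigenvalue on the unit circle, and has semisimple unstable eigenvalues. Then a static feedback works with some ratio exceeding $\sigma^{-c}$ (Theorem 8). If also $M>3^m$, then $\log\gamma^*\asymp\log(1/\sigma)$.

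(c) *Sharp exponents.* For each value of $M^{1/m}$ in $(2j+1,2j+3)$, $j\ge1$, some plants with many inputs have $\gamma^*=\sigma^{-1/j+o(1)}$. For each value in $(1,3)$, some have $\log\gamma^*\asymp\sigma^{-2}$ (Theorem 11). The transition at $3$ already occurs with one input (Proposition 12).

**Organization.** Section 2 states the problem, and Section 3 proves the upper bounds. Sections 4 and 5 prove the power law. Section 6 attains the sharp exponents. Section 7 treats a single-input example, and Section 8 concludes. The Appendix contains auxiliary facts (Lemmas 13–14).

**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced norm. $\phi_S$ is the density of $\mathcal N(0,S)$. The positive constants $c,C$ may change from line to line and may depend on the plant, but not on $\sigma$ or $\gamma$. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\sigma$.

## 2 Preliminary Model and Problem

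As in [12], let $\psi_\gamma(0)\triangleq0$ and $\psi_\gamma(u)\triangleq\frac{2}{\gamma+1}\operatorname{sgn}(u)\gamma^{\lceil\log_\gamma|u|\rceil}$, applied entrywise to vectors. Its *levels* form the set
$$\mathcal U\triangleq\{0\}\cup\{\pm\tfrac{2}{\gamma+1}\gamma^k:k\in\mathbb Z\},$$
and each level is a fixed point of $\psi_\gamma$. We consider
$$y_{t+1}=Fy_t+G(I_m+\sigma\operatorname{diag}w_t)z_t,\qquad z_{t+1}=\psi_\gamma(u_t).\tag{1}$$
With $x_t\triangleq(y_t,z_t)\in\mathbb R^n$, this is a cone-bounded system of the form
$$x_{t+1}=Ax_t+B\psi_\gamma(u_t)+\tilde A_tx_t,\qquad A\triangleq\begin{bmatrix}F&G\\0&0\end{bmatrix},\quad B\triangleq\begin{bmatrix}0\\I_m\end{bmatrix}.\tag{2}$$
After a linear feedback is absorbed into $u_t$, the dynamics in the example of [12] are (1) with $F=1$, $G=3/4$, and $\sigma=2/3$. We study unstable $F$. Let $M$ be the product of $|\lambda|$ over the eigenvalues of $F$ with $|\lambda|>1$, counted with multiplicity.

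**Assumption 1** (Plant, Disturbances). $M>1$ and $0<\sigma\le1$. The vector $y_0$ is a nondegenerate Gaussian, $z_0=0$, and $w_t\sim\mathcal N(0,I_m)$. The vectors $y_0,w_0,w_1,\dots$ are independent.

**Assumption 2** (Controls). Each $u_t$ is square-integrable and measurable with respect to the $\sigma$-algebra $\mathcal F_t$ generated by $x_0,u_0,\dots,x_t$.

These assumptions hold throughout. Given $Q,R\succ0$ and $Z\succeq0$, the objective of [12] is
$$\mathcal J^T_{\mathbf u}\triangleq\mathbb E\Big(x_T^\top Qx_T+\sum_{t<T}\big[x_t^\top Qx_t+u_t^\top Ru_t+\operatorname{tr}(Z\operatorname{cov}(x_{t+1}|\mathcal F_t))\big]\Big).$$
Call $\gamma$ *admissible* if some controller achieves $\sup_T\mathcal J^T_{\mathbf u}<\infty$. The risk term is a fixed positive semidefinite quadratic form in $(x_t,u_t)$ [12, Prop. 8]. Hence this condition is equivalent to
$$\textstyle\sum_t\mathbb E(\|x_t\|^2+\|u_t\|^2)<\infty.\tag{3}$$
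Let $\gamma^*(\sigma)$ be the supremum of the admissible ratios, or $1$ if there are none. We do not claim that every smaller ratio is admissible.

## 3 Limits for Every Controller

An input of size $L$ creates noise of size $\sigma L$, which masks much smaller inputs. If $\sigma\gamma^j$ is large, only $j$ positive levels should matter at a time, giving an effective alphabet of $2j+1$ symbols. However, the controller can keep changing which levels these are. We therefore track the concentration of the state at all scales at once.

Fix $\beta\in(0,1)$. For a random vector $Y$ in $\mathbb R^d$, define
$$\mathcal C(Y)\triangleq\sup_{S\succ0,\ v\in\mathbb R^d}(\det S)^{\beta/2}\,\mathbb E\,\phi_S(Y-v).$$
This is finite if $Y$ has a density bounded by some $D$, since the expectation is at most $\min\{D,(\det S)^{-1/2}\}$. For an invertible matrix $T$ and $r\ge1$, a change of variables and the choice $S=r^2I$ give
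$$\mathcal C(TY)=|\det T|^{\beta-1}\mathcal C(Y),\qquad \mathbb P(\|Y\|\le r)\le Cr^d\,\mathcal C(Y).\tag{4}$$

**Lemma 3.** *Let $j\ge1$ be an integer, $\epsilon\in(0,1)$, and $\sigma\gamma^j\ge\epsilon^{-2}$. Let $z$ be a $\mathcal U$-valued random variable, and let $w\sim\mathcal N(0,1)$ be independent of $(Y,z)$. For every $b\in\mathbb R^d$,*
$$\mathcal C\big(Y+(1+\sigma w)zb\big)\le\kappa_\epsilon\,\mathcal C(Y),\qquad \kappa_\epsilon\triangleq e^{\epsilon/2}(1+\epsilon)^d+2j+\frac{2\epsilon^\beta}{1-\epsilon^{2\beta/j}}.$$

*Proof.* Assume $b\ne0$. Fix $S$ and $v$, and write $|x|_S^2\triangleq x^\top S^{-1}x$ and $s\triangleq1/|b|_S$. Integrating over $w$ turns the expectation to be bounded into $\mathbb E\,\phi_{S_z}(Y+zb-v)$, where
$$S_z\triangleq S+\sigma^2z^2bb^\top,\qquad\det S_z=(1+\sigma^2z^2/s^2)\det S.$$

*Part 1 (small levels).* If $|z|\le\epsilon s$, then $S\preceq S_z\preceq(1+\epsilon)S$. The Peter–Paul inequality gives $|x+zb|_S^2\ge|x|_S^2/(1+\epsilon)-\epsilon$. Hence
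$$\phi_{S_z}(x+zb)\le e^{\epsilon/2}(1+\epsilon)^d\phi_{(1+\epsilon)^2S}(x).$$
The right side does not involve $z$. These levels together contribute at most $e^{\epsilon/2}(1+\epsilon)^d(\det S)^{-\beta/2}\mathcal C(Y)$.

*Part 2 (other levels).* For any other level $\ell$, dropping the indicator of $\{z=\ell\}$ bounds its contribution by
$$(1+\sigma^2\ell^2/s^2)^{-\beta/2}(\det S)^{-\beta/2}\mathcal C(Y).$$
At most $2j$ levels satisfy $\epsilon s<|\ell|\le s/(\epsilon\sigma)$, because $1/(\epsilon^2\sigma)\le\gamma^j$. Over the larger levels, the first factors sum to at most $2\epsilon^\beta/(1-\gamma^{-\beta})$. Finally, $\gamma\ge\epsilon^{-2/j}$. ∎

**Theorem 4.** *Under Assumptions 1–2:*

*(a) $\gamma^*(\sigma)\le e^{C/\sigma^2}$.*

*(b) If $M>(2j+1)^m$ for an integer $j\ge1$, then $\gamma^*(\sigma)\le C\sigma^{-1/j}$. For $\gamma$ above this bound, $\|y_t\|$ grows at least exponentially, almost surely, under every controller.*

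*Proof. Part (a).* Suppose that (3) holds. Take a possibly complex row vector $\ell\neq0$ with $\ell F=\lambda\ell$ and $|\lambda|>1$. Put $\zeta_t\triangleq\ell y_t$, $g\triangleq\ell G$, and $L_t\triangleq\max\{|z_{t,i}|:g_i\ne0\}$. Almost surely $\zeta_0\ne0$ and $\zeta_t\to0$, so $g\neq0$ and some $L_t$ is positive.

If $L_s\le L_t$ for all $s>t$, solving backward for $\zeta_{t+1}$ gives $|\zeta_{t+1}|\le L_tX_t$, where
$$X_t\triangleq\sum_{k\ge1}|\lambda|^{-k}\sum_i|g_i|(1+|w_{t+k,i}|).$$
This variable is independent of $\mathcal F_{t+1}$. Choose $D$ with $\mathbb P(X_t\le D)\ge1/2$, and let $g_{\min}$ be the least nonzero $|g_i|$. On $\{L_t>0\}$, the symmetry of the noise in a channel attaining $L_t$ gives
$$\mathbb P(|\zeta_{t+1}|>DL_t\mid\mathcal F_t)\ge\tfrac12\mathbb P(\sigma g_{\min}|w_{t,1}|>D)\triangleq2p.$$
So, with conditional probability at least $p$, some later $L_s$ exceeds $L_t$, and is then at least $\gamma L_t$.

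Apply this at successive record times, starting from the first time $\tau$ with $L_\tau>0$. We obtain $\mathbb E\sup_tL_t^2\ge(p\gamma^2)^k\,\mathbb EL_\tau^2$ for every $k$. By (3), $\gamma\le p^{-1/2}\le e^{C/\sigma^2}$.

*Part (b).* Let $Y_t$ be the spectral projection of $y_t$ onto the unstable subspace of $F$, identified with $\mathbb R^d$. Choose $\beta$ with $M^{1-\beta}>(2j+1)^m$. Since $\kappa_\epsilon\to2j+1$ as $\epsilon\to0$, we can fix $\epsilon$ with $\vartheta\triangleq\kappa_\epsilon^mM^{\beta-1}<1$.

Suppose that $\sigma\gamma^j\ge\epsilon^{-2}$. Applying (4), and then Lemma 3 to one channel at a time, gives $\mathcal C(Y_{t+1})\le\vartheta\,\mathcal C(Y_t)$. Choose $r>1$ with $r^d\vartheta<1$. By (4), $\sum_t\mathbb P(\|Y_t\|\le r^t)<\infty$, and the Borel–Cantelli lemma finishes the proof. ∎

## 4 Emulation of a Fine Quantizer

The lower bounds use the instability of the plant. A small level applied early is amplified, and acts later like an input whose size need not be a level. If $N$ steps amplify by about $\theta\gamma$, then the level $z\gamma^{-k}$, applied $kN$ steps early, acts like $z\theta^k$. For $\theta$ close to $1$, this emulates a fine quantizer. The difficulty is that each channel accepts only one level at each time.

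**Lemma 5.** *Let $(E,|\cdot|)$ be a Euclidean space on which $A/\rho$ is an isometry, with $\rho>1$. Let $D$ be a linear map such that each $v\in E$ equals $D\alpha$ with $\|\alpha\|_\infty\le|v|/2$. Given an integer $p\ge1$, the following holds for every sufficiently large multiple $K$ of $40$, with $\theta\triangleq1+1/K$. Suppose that $\gamma>1$ and an integer $N\ge40(p+1)$ satisfy*
$$|(\gamma^{-1}A^N)^k-\theta^kI|\le1/K,\qquad0\le k<K.\tag{5}$$
*Then each $v\in E$ is within $\gamma^{-pK}|v|$ of a sum $\sum_{s=0}^{KN-1}A^sDu_s$, where the entries of each $u_s$ are levels of modulus at most $\gamma|v|$.*

*Proof.* Write $s=kN+l$, with *row* $0\le k<K$ and *column* $0\le l<N$. Put $q\triangleq40(p+1)$. Take $K\ge5\rho^{2q}\sum_i|D_i|$, where the $D_i$ are the columns of $D$.

*Part 1 (a pair of rows).* Let $\alpha\in[0,1/2]$, and suppose that fewer than $K/20$ rows are occupied. For $0\le k\le K/4$, let $k'>k$ be least with $\theta^{k'}\ge\theta^k+\alpha$. Then $k'<K$, since $e^{1/4}+1/2<\theta^{K-1}$. Consecutive powers of $\theta$ in this range differ by between $1/K$ and $3/K$. Hence
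$$|\theta^{k'}-\theta^k-\alpha|\le3/K,$$
and each $k'$ arises from at most four values of $k$. An occupied row thus excludes at most five values of $k$, so some pair $(k,k')$ is free.

*Part 2 (a visit to a column).* Suppose that the residual $r$, still to be approximated, satisfies $|r|\le z\rho^l$ for a positive level $z$. Call $z\rho^l$ the *scale* of the visit. Write $r=zA^lD\alpha$ with $\|\alpha\|_\infty\le1/2$.

In channel $i$ and column $l$, take a free pair for $|\alpha_i|$. Place $\operatorname{sgn}(\alpha_i)z\gamma^{-k'}$ and $-\operatorname{sgn}(\alpha_i)z\gamma^{-k}$ in its two rows. By (5), the new residual has norm at most
$$5z\rho^l\textstyle\sum_i|D_i|/K\le\rho^{-2q}z\rho^l.$$
By Part 1, each column can be visited $K/40$ times.

*Part 3 (the schedule).* For $v\ne0$, let $z$ be the least level with $z\ge|v|$. For $i=0,\dots,(p+1)K-1$, visit the columns $l\equiv i\pmod q$ in decreasing order, using the level $z\gamma^{-i}$. Each column is visited $K/40$ times.

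Condition (5) gives $\rho^N\ge\gamma$. Thus each scale is at least $\rho^{-2q}$ times the previous one, including when $i$ increases, and the hypothesis of Part 2 is maintained. The final residual has norm at most $z\gamma^{1-(p+1)K}\le\gamma^{-pK}|v|$. ∎

## 5 Static Controller for Polynomially Coarse Quantizers

**Assumption 6** (Spectrum). $(F,G)$ is stabilizable, $F$ has no eigenvalue of modulus one, and its unstable eigenvalues are semisimple.

The pair $(A,B)$ in (2) inherits these properties. An early input aimed at one mode disturbs faster modes greatly, but slower modes only slightly. We therefore correct the modes from slowest to fastest.

**Lemma 7.** *Under Assumption 6, there is a $C$ such that, for every large $s$, some $\gamma\in[s,Cs]$ and some $T_0\le C\log\gamma$ have the following property. For each $x_0$, there are $u_t\in\mathcal U^m$ with $\|u_t\|\le\gamma^C\|x_0\|$ for which $x_{t+1}=Ax_t+Bu_t$ satisfies $\|x_{T_0}\|\le\|x_0\|/2$.*

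*Proof. Part 1 (coordinates).* Write $\mathbb R^n=E_0\oplus\dots\oplus E_g$, with projections $\Pi_l$. Here $E_0$ is the stable subspace, and $E_1,\dots,E_g$ belong to the distinct unstable moduli in increasing order.

Group $gn$ steps into one, and rename $A^{gn}$ as $A$. The grouped system has $g$ input blocks $B_1,\dots,B_g$, each made of $n$ consecutive original inputs. By stabilizability, $\Pi_lB_l$ maps onto $E_l$.

Choose a norm on $E_0$ for which $|A|\le\rho_0<1$. On $E_l$, $l\ge1$, choose a Euclidean norm for which $A/\rho_l$ is an isometry, scaled so that $D=\Pi_lB_l$ fits Lemma 5. Put $|x|\triangleq\max_l|\Pi_lx|$.

Let $a\triangleq\max\{2,\rho_g\}$ and $\kappa\triangleq\max_l\rho_{l-1}/\rho_l<1$. Starting from $b_0\triangleq1$, choose positive integers $d_l$ and define $b_l$ so that
$$\kappa^{d_l}a^{3+b_{l-1}}\le1/2,\qquad b_l\triangleq b_{l-1}+4+d_l.$$
Choose $p$ with $\rho_1^{p/2}\ge2a^{b_g}$. Then choose one $K$ that serves in Lemma 5 for every $E_l$.

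*Part 2 (the ratio).* For each eigenvalue $\rho_le^{i\varphi}$ with $l\ge1$, consider the numbers $\tau/\log\rho_l$ and $\tau\varphi/(2\pi\log\rho_l)$. By Lemma 14(a), the times $\tau$ at which all of them lie within a prescribed distance of integers have bounded gaps.

For such a large $\tau$, let $N_l$ be the integer nearest to $\tau/\log\rho_l$, and set $\gamma\triangleq e^\tau/\theta$. If the prescribed distance is small enough, (5) holds on each $E_l$ with $N=N_l$. With $h\triangleq K\max_lN_l$, we have
$$\gamma\le a^h,\qquad h\le2K\log\gamma/\log\rho_1,\qquad\gamma^{-pK}\le(2a^{b_g})^{-h}.$$

*Part 3 (one stage).* Given $v\in\mathbb R^n$, set $r_0\triangleq A^hv$. For $l=1,\dots,g$, apply Lemma 5 on $E_l$ to $-A^{-d_lh}\Pi_lr_{l-1}$. With the resulting inputs, padded by zeros, set
$$r_l\triangleq r_{l-1}+A^{d_lh}\textstyle\sum_{s<h}A^sB_lu_s.$$
The input entries have modulus at most $\gamma\rho_l^{-d_lh}|r_{l-1}|$. So, for large $h$ and every $k$,
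$$|\Pi_k(r_l-r_{l-1})|\le a^{3h}(\rho_k/\rho_l)^{d_lh}|r_{l-1}|.$$
By induction, $|r_l|\le a^{b_lh}|v|$. Step $l$ therefore leaves $|\Pi_lr_l|\le2^{-h}|v|$, and changes each component with $k<l$ by at most $2^{-h}|v|$. Hence
$$|r_g|\le(\rho_0^h+g2^{-h})|v|\le e^{-ch}|v|.$$

*Part 4 (successive stages).* Put $t_i\triangleq(i+\max_ld_l)h$ and $v_0\triangleq A^{t_0}x_0$. Stage $i\ge1$ applies Part 3 to $v_{i-1}$ and returns $v_i\triangleq r_g$. Its input $u_s$ for block $l$ is applied at time $t_i-1-d_lh-s\ge0$. For a fixed block, different stages use disjoint times.

If we stop after stage $i$, the state at time $t_i$ is $v_i$. Since $|v_0|\le e^{Ch}|x_0|$, a bounded number of stages halves the Euclidean norm. The duration is $O(h)$, and all inputs have norm at most $e^{Ch}\|x_0\|$. ∎

**Theorem 8.** *Under Assumptions 1, 2 and 6, there is a $c>0$ with the following property. For every sufficiently small $\sigma$, some $\gamma\ge\sigma^{-c}$ and some Borel feedback $u_t=k(x_t)\in\mathcal U^m$ make $\mathbb E(\|x_t\|^2+\|u_t\|^2)$ decay exponentially.*

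*Proof.* Take $\gamma$ and $T_0$ from Lemma 7. Its plans satisfy $\sum_{t<T_0}(\|x_t\|+\|u_t\|)\le D\|x_0\|$ for some $1\le D\le\gamma^C$. We use the standard device of minimizing over finitely many value iterates. Define
$$(\mathcal TV)(x)\triangleq\min_{u\in\mathcal U^m}\big[\|x\|+\|u\|+V(Ax+Bu)\big],$$
and let $V_0\triangleq2D\|\cdot\|$ and $V_{i+1}\triangleq\mathcal TV_i$. The minima exist because $\mathcal U^m$ is closed and the objectives are continuous and coercive.

Lemma 7 gives $V_{T_0}\le V_0$, so $V\triangleq\min_{0\le i<T_0}V_i$ satisfies $\mathcal TV\le V$. Also, $V(0)=0$, and $V$ is Lipschitz with constant $L\triangleq2D(1+\|A\|)^{T_0}\le\gamma^C$.

Let $k(x)$ be the first minimizer for $(\mathcal TV)(x)$ in an enumeration of $\mathcal U^m$. Then $\|x\|+\|k(x)\|\le V(x)\le L\|x\|$. Put $\bar\sigma\triangleq\sqrt m\|G\|\sigma$, so that $\mathbb E\|\tilde A_t\|^2\le\bar\sigma^2$. If $L\bar\sigma\le1/2$, Minkowski's inequality gives
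$$\mathbb E(V(x_{t+1})^2|\mathcal F_t)^{1/2}\le V(x_t)-\|x_t\|+L\bar\sigma\|x_t\|\le\big(1-\tfrac1{2L}\big)V(x_t).$$
For small $\sigma$, Lemma 7 provides such a $\gamma$ with $\gamma\ge\sigma^{-c}$. ∎

Combining Theorems 4 and 8 gives the order of the least density.

**Corollary 9.** *Under Assumptions 1, 2 and 6, if $M>3^m$, then $\log\gamma^*(\sigma)\asymp\log(1/\sigma)$.*

## 6 Controller with the Optimal Exponent

To attain the exponent $1/j$, we use $j+1$ consecutive positive levels at nearly the full rate of their $(2j+3)$-symbol alphabet. The input vector for each time is filled in $j+1$ rounds, and a channel filled in one round is unavailable in later rounds.

This is the constraint of a write-once memory [14]. The plant acts as a linear decoder, as in coset coding [3]. The covering argument below adapts the use of random translates in [2,6], and must handle all patterns of unavailable channels at once.

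Fix $j\ge0$ and $J\triangleq2j+3$. Divide the $m$ channels into *blocks* of size $Jb$ and *spare* channels, with channel 1 spare. A *word* consists of layers $d^{(0)},\dots,d^{(j)}\in\{0,\pm1\}^m$ such that:

- each layer has at most $2b$ nonzero entries in each block;
- only layer 0 uses spare channels, and $d^{(0)}_1=1$.

Given $G\in\mathbb R^{1\times m}$, the *value* of the word is $\sum_k3^kGd^{(k)}$. An *obstacle* is a list of sets of channels $O_1,\dots,O_j$, where $O_k$ contains at most $2kb$ channels of each block. A word *avoids* it if $d^{(k)}$ vanishes on $O_k$ for each $k$.

**Lemma 10.** *Let $1<\nu<J$. For every sufficiently large $m$, there are such a division and a $G$, with $G_1=1$ and $\|G\|\le m^2$, for which the following holds. For every obstacle and every $x\in[-1,1]$, some word avoiding the obstacle has value within $\nu^{-m}$ of $x$.*

*Proof.* For any obstacle, the number of ways to fill one block is at least
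$$\prod_{k=0}^j\binom{(J-2k)b}{2b}4^b\ \ge\ S\triangleq\frac{(Jb)!}{(b!)^J}.$$
Distinct fillings give distinct integer vectors $\sum_k3^kd^{(k)}$. Since $S^{1/(Jb)}\to J$ as $b\to\infty$, we can fix $b$ and $\delta>0$ with $(S/2)^{(1-4\delta)/(Jb)-\delta}>\nu$.

Put $\ell\triangleq\lceil\delta m\rceil$. Take $\lfloor(1-4\delta)m/(Jb)\rfloor$ blocks and $3\ell$ spare channels, all with independent gains uniform on $[0,1)$. Call an event *negligible* if its probability is $o(e^{-Cm})$ for every $C$. If each of at most $m$ steps fails with conditional probability at most $p_m\to0$, then $\ell$ or more failures have probability at most $2^mp_m^\ell$, which is negligible.

Fix an obstacle. Work in $\mathbb R/\mathbb Z$, starting from the centered closed arc $E$ of length $\nu^{-m}$. We update $E$ in three phases, writing $\omega$ for its current measure, which never decreases.

*Part 1 (blocks).* For each block, replace $E$ by the union of its translates by the values of $S$ fixed fillings that avoid the obstacle. The difference of two such values is uniform, so two translates overlap in expected measure $\omega^2$. By the inequalities of Bonferroni and Markov, the new measure is at least $S\omega/2$, except with probability at most $S\omega$.

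Count a step as a failure if this growth does not occur and $\omega\le e^{-\sqrt m}$. Outside a negligible event there are fewer than $\ell$ failures. The choice of $\delta$ then forces $\omega>e^{-\sqrt m}$ at the end, since otherwise the measure would exceed $1$.

*Part 2 (the first $2\ell$ spare channels).* For a channel with gain $g$, replace $E$ by $E\cup(E+g)$. The increase $f(g)$ in measure is continuous and subadditive in $g$, and has mean $\omega(1-\omega)$.

Let $q\triangleq\lceil m^{1/4}\rceil$. The open set $\{f<\omega(1-\omega)/q\}$ has measure at most $1/q$. Otherwise its $q$-fold sumset would have full measure by Lemma 14(b), and $f$ would be strictly below its mean almost everywhere.

Thus, except with probability at most $1/q$, a step multiplies $\omega/(1-\omega)$ by at least $1+1/q$. For large $m$, $(1+1/q)^\ell\ge e^{2\sqrt m}$. So we reach $1-\omega\le e^{-\sqrt m}$ outside a negligible event.

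*Part 3 (the last $\ell$ spare channels).* The same operation leaves an expected uncovered measure of $(1-\omega)^2\le e^{-\sqrt m}(1-\omega)$. After $\ell$ steps, Markov's inequality gives $1-\omega<\nu^{-m}$ outside a negligible event. Every point is then within $\nu^{-m}/2$ of $E$, and hence within $\nu^{-m}$ of a value, modulo $1$.

There are at most $2^{jm}$ obstacles, so one choice of gains works for all of them. Give channel 1 the gain $1$. The remaining integer discrepancy is $O(m)$, and it is removed by $O(\log m)$ further spare channels with gains $1,3,9,\dots$. Give any unused channels the gain $1$. Then $\|G\|=O(m)$. ∎

These words hold the state at a given scale. To move down a scale, the controller waits for favorable noise. Such noise is rare, but noise that forces a move up is much rarer.

**Theorem 11.** *Let $j\ge0$ be an integer and $2j+1<\mu<2j+3$. For every sufficiently large $m$, there is a $G\in\mathbb R^{1\times m}$ such that the plant (1) with scalar $F=\mu^m$ satisfies, under Assumptions 1–2 and for all small $\sigma$,*
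$$c\,\big(\sigma\log(1/\sigma)\big)^{-1/j}\le\gamma^*(\sigma)\le C\sigma^{-1/j}\quad\text{if }j\ge1,$$
$$e^{c/\sigma^2}\le\gamma^*(\sigma)\le e^{C/\sigma^2}\quad\text{if }j=0.$$

*Proof.* Theorem 4 gives the upper bounds. For the lower bounds, fix $\nu\in(\mu,2j+3)$ and take $G$ from Lemma 10. Put $a\triangleq\mu^m$ and $\epsilon\triangleq(\mu/\nu)^m$, with $m$ so large that $\epsilon\|G\|\le1/4$. For an integer $N\ge1$ with $a^N\ge6$, define
$$\gamma\triangleq a^N/3,\quad h\triangleq jN+1,\quad H\triangleq2h+1,\quad s\triangleq\sigma a^{h+1},\quad\Xi\triangleq(s\|G\|)^{-2}.$$
We show that $\gamma$ is admissible if
$$\Xi\ge45H\log(3\gamma).\tag{6}$$
This suffices. Indeed, $s=a^2\sigma(3\gamma)^j$, and $H=O(\log\gamma)$ if $j\ge1$, while $H=3$ if $j=0$. The largest $N$ satisfying (6) gives the stated bounds.

*Part 1 (the controller).* At time $t$, let $r_t$ be the noise-free prediction of $y_{t+h+1}$, computed from $y_t$ and the inputs already scheduled. Let $L_t$ be the least level with $L_t\ge|r_t|$, and put $L_t\triangleq0$ for $t<0$.

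Choose a word whose value is within $\nu^{-m}$ of $-r_t/L_t$, reading $0/0$ as $0$. Enter $L_t\gamma^{-k}d^{(k)}$ into $z_{t+h-kN}$ for $k=0,\dots,j$. That vector has so far received only layers $0,\dots,k-1$ of earlier words. Its occupied channels thus form a set $O_k$ of an obstacle, and Lemma 10 lets us avoid them. The vector $z_{t+1}$ is now complete, and we apply $u_t\triangleq z_{t+1}$.

Since $a^{kN}\gamma^{-k}=3^k$, the word changes the prediction by $L_t$ times its value. Hence
$$r_{t+1}=\bar r_t+\eta_t,\qquad|\bar r_t|\le\epsilon L_t,\qquad\eta_t\triangleq s\textstyle\sum_iG_iz_{t,i}w_{t,i},$$
where $\bar r_t$ is $\mathcal F_t$-measurable.

Let $\Lambda_t\triangleq\max_{t-h\le i\le t}L_i$. Given $\mathcal F_t$, the variable $\eta_t$ is a centered Gaussian. Its standard deviation is at most $\Xi^{-1/2}\Lambda_t$, and channel 1 makes it at least $sL_{t-h}$. Solving the prediction for $y_t$ shows that $\|x_t\|+\|u_t\|\le C\Lambda_t$. It remains to verify the hypotheses of Lemma 13 for $\Lambda_t$.

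*Part 2 (rises).* If $\Lambda_{t+1}>\Lambda_t$, then $|\eta_t|>\Lambda_t/2$ and $\Lambda_{t+1}\le2\gamma|\eta_t|$. By Lemma 14(c) and $\Xi\ge45$, condition (i) of Lemma 13 holds with $\chi\triangleq\gamma^2e^{-\Xi/10}$.

*Part 3 (falls).* Fix $t$ with $\Lambda\triangleq\Lambda_t>0$. Call a step $i\in[t,t+H)$ *critical* if $L_i=L_{i-h}=\Lambda$. Consider the event that $|r_{i+1}|\le\Lambda/\gamma$ at each critical step and $|\eta_i|\le\Lambda/(2\gamma)$ at each other step.

On this event, no $L_i$ with $t\le i\le t+H$ exceeds $\Lambda$, and $L_i<\Lambda$ implies $L_{i+1}<\Lambda$. So at most one step is critical. Also $L_{t+h+1}<\Lambda$, because otherwise $L_t=L_{t+h}=\Lambda$ and step $t+h$ would be critical. Therefore $\Lambda_{t+H}<\Lambda_t$, and some step lowers $\Lambda_i$ by a factor of at least $\gamma\ge2$.

Given the earlier requirements, Lemma 14(d) shows that each noncritical requirement has conditional probability at least $1/(3\gamma)$. A critical one has conditional probability at least
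$$e^{-\epsilon^2/(2s^2)}/(3\gamma)\ge e^{-\Xi/32}/(3\gamma).$$
Thus condition (ii) holds with $p\triangleq(3\gamma)^{-H}e^{-\Xi/32}$. Finally, (6) gives $e^{\Xi/10-\Xi/32}\ge(3\gamma)^{3H}$, so $4H\chi\le p$. ∎

## 7 Single-Input Example

Return to the example of [12], with its pole moved to $F=a>1$ and its gain normalized to $G=1$. Put $r_t\triangleq a(ay_t+z_t)$, so that
$$r_{t+1}=a(r_t+z_{t+1})+a^2\sigma w_tz_t.\tag{7}$$

The cone of $\psi_\gamma$ permits $z_{t+1}=(1\pm\delta)u_t$, where $\delta\triangleq(\gamma-1)/(\gamma+1)$. One of the two signs gives $|r_t+z_{t+1}|\ge\delta|r_t|$. Hence, if $\gamma>(a+1)/(a-1)$, some nonlinearity $f(x,u)$ in the cone makes $\mathbb Er_t^2$ diverge under every controller. No guarantee valid for the whole cone, including [12, Thm. 10], stays bounded in $T$ beyond this ratio. The quantizer itself behaves very differently.

**Proposition 12.** *Let $F=a$ and $G=1$, under Assumptions 1–2. If $a>3$, then $\log\gamma^*(\sigma)\asymp\log(1/\sigma)$. If $2<a<3$, then $\log\gamma^*(\sigma)\asymp\sigma^{-2}$.*

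*Proof.* By Corollary 9 and Theorem 4(a), only the lower bound for $2<a<3$ remains. Put $\Xi\triangleq((3-a)/(9\sigma))^2$ and $\gamma\triangleq e^{\Xi/50}$, with $\sigma$ small. Let $\Lambda_t$ be the least level that is at least $\max\{\frac23|r_t|,|z_t|\}$. Let $u_t=z_{t+1}$ be a point of $\{0,\pm\Lambda_t\}$ nearest to $-r_t$. Then $\|x_t\|+|u_t|\le C\Lambda_t$.

*Part 1 (rises).* By (7), $\frac23|r_{t+1}|\le(a/3+6\sigma|w_t|)\Lambda_t$. A rise thus requires $|w_t|>\sqrt\Xi/2$, and then $\Lambda_{t+1}\le7\gamma|w_t|\Lambda_t$. By Lemma 14(c), condition (i) of Lemma 13 holds with $\chi=C\gamma^2e^{-\Xi/10}$.

*Part 2 (falls).* Normalize $\Lambda_t=1$, and follow the system until $\Lambda$ first falls. With probability at least $1/2$, $|w_t|\le1$, so no rise occurs. While $z$ remains zero, $|r|$ exceeds $1/\gamma$ and is multiplied by $a$ without noise. Unless a fall has occurred, we therefore reach a time $\tau$ with $|z_\tau|=\Lambda_\tau=1$ within $O(\log\gamma)$ steps.

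Let $w_\tau$ range over $[0,\sqrt\Xi/4]$, and fix the next noise values in $[-1,1]$. No rise occurs, and until the first fall the dynamics agree with those obtained by freezing $\Lambda=1$. The value $r_{\tau+1}$ ranges over an interval of length $a^2(3-a)/36$.

Each subsequent frozen step is piecewise affine in $r$, with slope $a$ and breakpoints $\pm1/2$. An interval that does not contain both breakpoints has a piece whose image is at least $a/2$ times as long as the interval. Since $|r|\le3/2$, within a number of steps depending only on $a$ we obtain an interval containing both. Its middle piece maps over $[-1/\gamma,1/\gamma]$ with $z=0$, which produces a fall.

The successful values of $w_\tau$ have measure at least $c/\gamma$, and the Gaussian density there is at least $ce^{-\Xi/32}$. Only boundedly many other noise values were restricted. So condition (ii) holds with $p=ce^{-\Xi/32}/\gamma$ and $H=O(\Xi)$. Since $3/50<1/10-1/32$, we have $4H\chi\le p$ for small $\sigma$. ∎

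## 8 Conclusion

For the plants of Corollary 9, the coarsest usable logarithmic quantizer is set by the multiplicative noise, and its ratio grows polynomially in $1/\sigma$. For $M^{1/m}\in(2j+1,2j+3)$ with $j\ge1$, the best exponent over all plants is exactly $1/j$.

We have not determined the exponent of an arbitrary given plant. In particular, we do not know whether the single-input plant with $2j+1<a<2j+3$ attains $1/j$. The controllers here establish feasibility only: they use selected ratios, and their transients can be large and their decay slow. The trade-off between the ratio and the value of the risk-aware cost remains open.

## Appendix

**Lemma 13.** *Let $\Lambda_t\ge0$ be adapted, with $\mathbb E\Lambda_0^2<\infty$. Let $H\ge1$ be an integer and $0<4H\chi\le p$. Suppose that, for every $t$:*

*(i) $\mathbb E(\max\{\Lambda_t,\Lambda_{t+1}\}^2|\mathcal F_t)\le(1+\chi)\Lambda_t^2$;*

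*(ii) given $\mathcal F_t$, with probability at least $p$, $\Lambda_{i+1}\le\Lambda_i/2$ for some $i\in[t,t+H)$.*

*Then $\mathbb E\Lambda_t^2$ decays exponentially.*

*Proof.* Let $X\triangleq\prod_{i=t}^{t+H-1}\max\{1,\Lambda_{i+1}^2/\Lambda_i^2\}$, reading $0/0$ as $0$. Let $I$ be the indicator of the event in (ii). Since $X\ge1$, we have $\Lambda_{t+H}^2\le(X-\frac34I)\Lambda_t^2$. Also $\mathbb E(X|\mathcal F_t)\le(1+\chi)^H\le1+p/2$. Thus $\mathbb E\Lambda_{t+H}^2\le(1-p/4)\mathbb E\Lambda_t^2$. ∎

The following facts are known. Part (a) is Bohr's recurrence theorem for linear flows on a torus, and (b) is the Raikov–Macbeath inequality [10]. Part (c) follows from $\mathbb E(w^2e^{2w^2/5})=5^{3/2}$, and (d) follows by symmetrizing the Gaussian density.

**Lemma 14.** *Let $w\sim\mathcal N(0,1)$.*

*(a) Given real $\alpha_1,\dots,\alpha_k$ and $\epsilon>0$, the set of $\tau\in\mathbb R$ for which every $\tau\alpha_i$ is within $\epsilon$ of an integer has bounded gaps.*

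*(b) For nonempty open $U,V\subset\mathbb R/\mathbb Z$, $\operatorname{meas}(U+V)\ge\min\{1,\operatorname{meas}U+\operatorname{meas}V\}$.*

*(c) For $\Xi>0$, $\mathbb E\big(w^2\,\mathbf 1\{|w|>\sqrt\Xi/2\}\big)\le5^{3/2}e^{-\Xi/10}$.*

*(d) For $0<s\le1$, $\gamma\ge1$, and $v\in\mathbb R$, $\mathbb P\big(|v+sw|\le\frac1{2\gamma}\big)\ge e^{-v^2/(2s^2)}/(3\gamma)$.*
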